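\documentclass[10pt]{amsart}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.4in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sn}{\mathfrak{S}_n}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\iu}{\mathrm{i}}

\title[Asymptotic normality for sums of rank correlations]{A short
  proof of asymptotic normality for sums of rank correlations in high
  dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  Leung and Drton showed that three sums built from pairwise rank
  correlations of $m$ independent variables are asymptotically normal
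  when $m$ and the sample size $n$ both diverge.  We give a short,
  self-contained proof of their theorem.  Its hardest step is to show
  that a conditional variance concentrates.  We observe that the
  quantity to be bounded is $\tr K^2$ for a positive semidefinite
  matrix $K$ of trace one, and that invariance under relabeling of the
  observations forces the top eigenvalue of $K$ to have high
  multiplicity.  This argument covers the three statistics at once and
  does not involve the degeneracy of the kernel.  The scaling constants
  come from a single count.  As a by-product, asymptotic normality
  extends to every order of degeneracy.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Suppose that $\mathbf{X}_i=(X_i^{(1)},\dots,X_i^{(m)})$, $i=1,\dots,n$,
are independent copies of a random vector $(X^{(1)},\dots,X^{(m)})$
with continuous marginal distributions, and consider the hypothesis
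\begin{equation}\label{eq:H0}
  H_0:\; X^{(1)},\dots,X^{(m)} \text{ are mutually independent}.
\end{equation}
A distribution-free test of $H_0$ results from computing a rank
correlation for each pair of variables and aggregating the
$\binom{m}{2}$ values.  The subject of this note is the null
distribution of such aggregates when $m$ and $n$ tend to infinity at
arbitrary relative rates, which we write as $m,n\to\infty$.

Two ways of aggregating have received most attention.  Maxima of rank
correlations have extreme value limits \citep{HCL2017,DHS2020}.  Sums
have normal limits, as was shown for squared Pearson correlations of
Gaussian data by \citet{Schott2005} and for squared Spearman
correlations by \citet{Zhou2007}; see also \citet{Mao2018} for
Kendall's tau.  The general result for rank-based U-statistics is
Theorem~4.1 of \citet{LD2018}.  It treats the sum of squared
correlations, an unbiased variant of it, and the plain sum, for
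non-degenerate as well as degenerate kernels.  Sums of higher even
powers were recently studied by \citet{ZWF2026}, who rely on a limit
theorem of \citet{ZWS2025} and impose further conditions on the kernel
and on the growth of $m$.  We know of no proof of the full theorem of
Leung and Drton other than the original one.

That proof reveals the variables one at a time and applies a martingale
central limit theorem.  The main difficulty is the concentration of the
conditional variance.  If $g^{(pq)}$ denotes the standardized summand
for the pair $(p,q)$, one has to show that
\begin{equation}\label{eq:cycle}
  \E\big[g^{(13)}g^{(23)}g^{(14)}g^{(24)}\big]\longrightarrow 0 .
\end{equation}
Leung and Drton do this with a separate combinatorial lemma for each
statistic (their Lemmas~B.2--B.4).  Two of these analyze how the index
sets of eight kernels, spread over four variables, can overlap, and all
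three use a condition on conditional means of the kernel (their
Assumption~2.2).

Our point is that \eqref{eq:cycle} follows from symmetry.  Its left
side equals $\tr K^2$, where $K$ is a positive semidefinite matrix of
trace one whose rows and columns are indexed by permutations.  This
matrix commutes with translations of the symmetric group, and it
annihilates the constant and sign functions.  Its largest eigenvalue
must then be repeated at least $\ell-1$ times, where $\ell$ is the
largest prime not exceeding $n$.  Hence $\tr K^2\le 1/(\ell-1)$.  What
remains concerns a single pair of variables, and one count supplies all
the moments needed.  The only limit theorems we quote are L\'evy's
continuity theorem and Slutsky's lemma.

The ingredients have well-known sources.  Playing the multiplicity of
an eigenvalue against a trace is the device of \citet{SX1991} and
\citet{Gowers2008}, and our bound on the multiplicity imitates the
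standard proof of Frobenius' bound on the degrees of representations of
$\mathrm{SL}_2(\mathbb{F}_p)$.  The martingale is that of
\citet{Schott2005} and \citet{LD2018}.  Condition \eqref{eq:cycle} is
familiar from the central limit theorem of \citet{Hall1984} for
degenerate U-statistics.  The moment count is of a classical kind
\citep[Chapter~5]{Serfling1980} and merges the counts behind
Lemmas~3.1, 3.2 and B.1 of \citet{LD2018}.  Representations of the
symmetric group were applied to individual rank correlations by
\citet{EZ2020}.  What we believe to be new is the use of the
multiplicity argument for \eqref{eq:cycle}.

Section~\ref{sec:rank} fixes the class of rank correlations, and
Section~\ref{sec:stat} defines the test statistics.  The theorem is
stated in Section~\ref{sec:null} and deduced there from three lemmas.
Section~\ref{sec:disc} contains some closing remarks, and the proofs
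that were postponed are given in full in the appendices.

\subsection{Notation}
All expectations are taken under $H_0$.  We write $\Sn$ for the group
of permutations of $\{1,\dots,n\}$, $\sgn$ for the sign, and $\sigma$
for a uniform random element of $\Sn$.  Let $\pi_p(i)$ be the rank of
$X_i^{(p)}$ among $X_1^{(p)},\dots,X_n^{(p)}$.  Under $H_0$ the
permutations $\pi_1,\dots,\pi_m$ are independent and uniform.  The
family of $k$-element subsets of $\{1,\dots,n\}$ is $\mathcal{P}(n,k)$.
For an index set $\bj$, we let
$Y_{\bj}=((X_j^{(1)},X_j^{(2)}):j\in\bj)$.  Throughout, $\ell$ is the
largest prime with $\ell\le n$, so that $\ell\to\infty$ as
$n\to\infty$.

\section{Rank-based U-statistics}\label{sec:rank}

We adopt the setting of \citet{LD2018}.  Fix $k\ge2$ and a bounded
kernel $h:(\mathbb{R}^2)^k\to\mathbb{R}$ that is symmetric in its $k$
arguments and \emph{rank-based}, meaning that it depends on its $k$
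points only through their coordinatewise ranks.  The associated rank
correlation between variables $p$ and $q$ is
\begin{equation}\label{eq:U}
  U^{(pq)}=\binom{n}{k}^{-1}\sum_{\bi\in\mathcal{P}(n,k)}h^{(pq)}_{\bi},
  \qquad
  h^{(pq)}_{\bi}=h\big((X_i^{(p)},X_i^{(q)}):i\in\bi\big).
\end{equation}
The superscript is dropped when $(p,q)=(1,2)$.  The kernel is taken to
be centered, $\E[h_{\bi}]=0$.

For $\bi,\bj\in\mathcal{P}(n,k)$ with $|\bi\cap\bj|=c$, the variables
$h_{\bi}$ and $h_{\bj}$ are conditionally i.i.d.\ given
$Y_{\bi\cap\bj}$, so
\[
  \zeta_c:=\E[h_{\bi}h_{\bj}]
  =\E\big[\,\E[h_{\bi}\mid Y_{\bi\cap\bj}]^2\,\big].
\]
The \emph{order of degeneracy} $d$ is the least $c$ with $\zeta_c>0$.
Consequently,
\begin{equation}\label{eq:degen}
  \E[h_{\bi}\mid Y_{\bj}]=0
  \quad\text{for every index set $\bj$ with } |\bi\cap\bj|<d .
\end{equation}
When $d=2$ we also need
\[
  \eta:=\E[h_{\bi^1}h_{\bi^2}h_{\bi^3}h_{\bi^4}],
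\]
where each of $\bi^1\cap\bi^2$, $\bi^2\cap\bi^3$, $\bi^3\cap\bi^4$,
$\bi^4\cap\bi^1$ is a singleton and
$\bi^1\cap\bi^3=\bi^2\cap\bi^4=\emptyset$.  The products
$h_{\bi^1}h_{\bi^2}$ and $h_{\bi^4}h_{\bi^3}$ are conditionally i.i.d.\
given the two observations they share, and therefore $\eta\ge0$.

\begin{example}
  Kendall's tau is of the form \eqref{eq:U} with $k=2$ and $d=1$.  The
  statistics $D$ of \citet{Hoeffding1948} and $t^*$ of \citet{BD2014}
  have $d=2$, with $k=5$ and $k=4$ respectively.  Kernels of every
  order $1\le d\le k-1$ exist \citep[Theorem~1]{EZ2020}.
\end{example}

\section{The three test statistics}\label{sec:stat}

The square of $U^{(pq)}$ is the average of
$h^{(pq)}_{\bi}h^{(pq)}_{\bj}$ over all ordered pairs $(\bi,\bj)$.
Averaging over disjoint pairs only gives
\begin{equation}\label{eq:W}
  W^{(pq)}=\binom{n}{k}^{-1}\binom{n-k}{k}^{-1}
  \sum_{\bi\cap\bj=\emptyset}h^{(pq)}_{\bi}h^{(pq)}_{\bj}.
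\end{equation}
Since $\binom{n}{k}\binom{n-k}{k}=\binom{n}{2k}\binom{2k}{k}$, this is
the U-statistic of degree $2k$ in equation (3.5) of \citet{LD2018}.
With sums running over $1\le p<q\le m$, their test statistics are
\[
  S_h=\sum_{p<q}\Big\{\big(U^{(pq)}\big)^2-\E[U^2]\Big\},\qquad
  T_h=\sum_{p<q}W^{(pq)},\qquad
  Z_h=\sum_{p<q}U^{(pq)}.
\]
Our first lemma puts them into a common form.

\begin{lemma}\label{lem:form}
  Let $n\ge 2k+2$.  Each of $S_h$, $T_h$, $Z_h$ has summands
  $f(\pi_q\pi_p^{-1})$ for a function $f:\Sn\to\mathbb{R}$ with
  $\E[f(\sigma)]=\E[f(\sigma)\sgn(\sigma)]=0$.
\end{lemma}

\begin{proof}
  For $x\in\Sn$ let $H_{\bi}(x)=h((i,x(i)):i\in\bi)$.  Because $h$ is
  symmetric and rank-based,
  $h^{(pq)}_{\bi}=H_{\pi_p(\bi)}(\pi_q\pi_p^{-1})$.  The map
  $\bi\mapsto\pi_p(\bi)$ permutes $\mathcal{P}(n,k)$ and preserves
  disjointness, so the sums \eqref{eq:U} and \eqref{eq:W} are unchanged
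  if each $h^{(pq)}_{\bi}$ is replaced by $H_{\bi}(\pi_q\pi_p^{-1})$.
  This exhibits $f$ as a linear combination of the functions $1$,
  $H_{\bi}$ and $H_{\bi}H_{\bj}$.  Swapping the values of $x$ at two
  fixed positions outside $\bi\cup\bj$ preserves such a function and
  reverses $\sgn(x)$.  Hence $\E[f(\sigma)\sgn(\sigma)]=0$.  Finally,
  all summands have mean zero, since $\E[h_{\bi}]=0$ and disjoint index
  sets give independent factors.
\end{proof}

The second lemma collects the moments for one pair of variables.  Put
\begin{equation}\label{eq:AB}
  (A,B)=
  \begin{cases}
    \big(k^2\zeta_1,\;0\big) & \text{if } d=1,\\[2pt]
    \big(2\binom{k}{2}^2\zeta_2,\;16\binom{k}{2}^4\eta\big) & \text{if } d=2,
  \end{cases}
\end{equation}
so that $A>0$ and $B\ge0$.

\begin{lemma}\label{lem:mom}
  Let $d\in\{1,2\}$.  As $n\to\infty$,
  \[
    n^{d}\,\E[U^2]\to A,\qquad
    n^{2d}\,\E[U^4]\to 3A^2+3B,\qquad
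    n^{2d}\,\E[W^2]\to 2A^2+B,
  \]
  and both $\E[U^8]$ and $\E[W^4]$ are $O(n^{-4d})$.
\end{lemma}

This lemma is proved in Appendix~\ref{app:mom}.

\section{Limiting null distributions}\label{sec:null}

The following is Theorem~4.1 of \citet{LD2018}.  We have left out their
Assumption~2.2 because the proof does not call on it.

\begin{theorem}\label{thm:main}
  Let $h$ be a kernel as in Section~\ref{sec:rank}, let $H_0$ hold, and
  let $m,n\to\infty$.  If $d=1$, then each of
  \[
    \frac{nS_h}{k^2m\zeta_1},\qquad
    \frac{nT_h}{k^2m\zeta_1},\qquad
    \frac{\sqrt{2n}\,Z_h}{km\sqrt{\zeta_1}}
  \]
  converges in distribution to $\mathcal{N}(0,1)$.  If $d=2$, the same
  is true of
  \[
    \frac{n^2\binom{k}{2}^{-2}S_h}{2m\sqrt{\zeta_2^2+6\eta}},\qquad
    \frac{n^2\binom{k}{2}^{-2}T_h}{2m\sqrt{\zeta_2^2+2\eta}},\qquad
    \frac{n\binom{k}{2}^{-1}Z_h}{m\sqrt{\zeta_2}} .
  \]
\end{theorem}

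The argument also yields an extension to higher degeneracy, for which
the few additional lines are given in Appendix~\ref{app:null}.

\begin{corollary}\label{cor:alld}
  For any order of degeneracy $d\ge1$, each of $S_h$, $T_h$, $Z_h$,
  divided by its standard deviation, converges in distribution to
  $\mathcal{N}(0,1)$ under $H_0$ as $m,n\to\infty$.
\end{corollary}

We derive the theorem from a bound in which kernels play no role.  Its
proof is in Appendix~\ref{app:null} and rests on the eigenvalue
argument of Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:clt}
  Let $n\ge3$ and $m\ge2$, and let $g:\Sn\to\mathbb{R}$ satisfy
  \begin{equation}\label{eq:g}
    \E[g(\sigma)]=\E[g(\sigma)\sgn(\sigma)]=0,\qquad \E[g(\sigma)^2]=1 .
  \end{equation}
  Put $\kappa=\E[g(\sigma)^4]$ and
  $M=\binom{m}{2}^{-1/2}\sum_{p<q}g(\pi_q\pi_p^{-1})$.  Then for all
  real $t$,
  \begin{equation}\label{eq:bound}
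    \big|\E[e^{\iu tM}]-e^{-t^2/2}\big|
    \le \frac{t^2}{\sqrt{\ell-1}}+|t|^3\sqrt{\frac{\kappa}{m}}+\frac{t^4}{m}.
  \end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Let $f$ be the function that Lemma~\ref{lem:form} attaches to $S_h$,
  $T_h$ or $Z_h$.  Then $f(\sigma)$ is distributed as $U^2-\E[U^2]$,
  $W$ or $U$.  By Lemma~\ref{lem:mom}, its variance is asymptotic to
  \[
    (2A^2+3B)\,n^{-2d},\qquad (2A^2+B)\,n^{-2d}\qquad\text{or}\qquad A\,n^{-d},
  \]
  and its fourth moment is $O(n^{-4d})$, $O(n^{-4d})$ or $O(n^{-2d})$,
  respectively.  Thus $g=f/\sqrt{\Var f(\sigma)}$ satisfies
  \eqref{eq:g} with $\kappa=O(1)$, and the right side of
  \eqref{eq:bound} tends to zero as $m,n\to\infty$.  By L\'evy's
  continuity theorem, Slutsky's lemma and $\binom{m}{2}\sim m^2/2$,
  each of
  \[
    \frac{n^{d}S_h}{m\sqrt{A^2+3B/2}},\qquad
    \frac{n^{d}T_h}{m\sqrt{A^2+B/2}},\qquad
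    \frac{n^{d/2}Z_h}{m\sqrt{A/2}}
  \]
  converges to $\mathcal{N}(0,1)$.  Inserting \eqref{eq:AB} gives the
  six assertions.
\end{proof}

\section{Discussion}\label{sec:disc}

The proof separates two matters.  Normality is due to the symmetric
group, and holds for all standardized summands that have bounded fourth
moment and are uncorrelated with the sign.  The degeneracy of the
kernel enters only through the moments for one pair of variables, and
so through the scaling.  The condition on the sign cannot simply be
deleted from Lemma~\ref{lem:clt}.  For $g=\sgn$ one has
$2\binom{m}{2}^{1/2}M=(\sum_p\sgn\pi_p)^2-m$, and the limit law of $M$
is that of $(\chi_1^2-1)/\sqrt2$.

Since $\ell>n/2$ by Bertrand's postulate, \eqref{eq:bound} also shows
that, for fixed $t$, the characteristic functions of the exactly
standardized statistics converge at rate $O(n^{-1/2}+m^{-1/2})$.  The
method depends on the rank vectors being independent and uniform, and
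so it gives no information about power.

\appendix

\section{A technical lemma}\label{app:tech}

For $g$ as in \eqref{eq:g} and $x,y\in\Sn$, define
\[
  C(x,y)=\E\big[g(\sigma x^{-1})\,g(\sigma y^{-1})\big].
\]
This is a Gram matrix with unit diagonal.  Substituting
$z=\sigma y^{-1}$ in the sums below and using \eqref{eq:g}, we find
\begin{equation}\label{eq:ker}
  \sum_y C(x,y)=\sum_y C(x,y)\sgn(y)=0\qquad\text{for all } x.
\end{equation}
The expectation in the next lemma is the one in \eqref{eq:cycle}, as is
seen by conditioning on $\pi_1$ and $\pi_2$.

\begin{lemma}\label{lem:key}
  If $n\ge3$, then $\E[C(\pi_1,\pi_2)^2]\le 1/(\ell-1)$.
\end{lemma}

\begin{proof}
  The matrix $K=C/n!$ is positive semidefinite with trace one.  Let
  $\lambda>0$ be its largest eigenvalue, and let $V$ be the
  corresponding eigenspace of complex functions on $\Sn$.  Then
  \[
    \E[C(\pi_1,\pi_2)^2]=\tr K^2\le\lambda\le 1/\dim V,
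  \]
  and it is enough to show that $\dim V\ge\ell-1$.

  Define the translations $(P_s\psi)(x)=\psi(xs)$, which satisfy
  $P_sP_{s'}=P_{ss'}$.  As $\sigma s^{-1}$ is uniform, we have
  $C(xs,ys)=C(x,y)$.  So every $P_s$ commutes with $K$ and maps $V$ to
  itself.  From now on we regard the $P_s$ as operators on $V$.

  Take the cycle $s=(1\,2\,\cdots\,\ell)$.  We claim that $P_s$ is not
  the identity.  Otherwise the normal subgroup of permutations that act
  trivially on $V$ would contain $s$, hence the $3$-cycle
  $(1\,2)\,s\,(1\,2)\,s^{-1}=(1\,2)(2\,3)$, hence all $3$-cycles, and
  hence all even permutations.  Every function in $V$ would then be a
  linear combination of $1$ and $\sgn$, which contradicts
  \eqref{eq:ker} because $\lambda>0$.

  Since $P_s^{\ell}$ is the identity and $P_s$ is not, $P_s$ has an
  eigenvalue $\omega\ne1$ with $\omega^\ell=1$.  Because $\ell$ is
  prime, each power $s^j$ with $1\le j<\ell$ is again an $\ell$-cycle.
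  It is therefore conjugate to $s$, and $P_s^j$ is similar to $P_s$.
  Thus the $\ell-1$ distinct numbers
  $\omega,\omega^2,\dots,\omega^{\ell-1}$ are all eigenvalues of $P_s$,
  and $\dim V\ge\ell-1$.
\end{proof}

\section{Proof for Section~\ref{sec:stat}}\label{app:mom}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
  For a fixed even $r$, expand
  \begin{equation}\label{eq:expand}
    \E[U^r]=\binom{n}{k}^{-r}\sum_{\bi^1,\dots,\bi^r\in\mathcal{P}(n,k)}
    \E[h_{\bi^1}\cdots h_{\bi^r}].
  \end{equation}
  Let $c_a$ be the number of elements of $\bi^a$ that also lie in
  another of the $r$ sets.  By \eqref{eq:degen}, a term vanishes unless
  $c_a\ge d$ for all $a$, and in that case
  \[
    |\bi^1\cup\dots\cup\bi^r|\le\sum_{a=1}^r\Big(k-\frac{c_a}{2}\Big)
    \le \nu:=rk-\frac{rd}{2}.
  \]
  The terms whose union has fewer than $\nu$ elements are bounded and
  number $O(n^{\nu-1})$, so they contribute $O(n^{-rd/2-1})$ to
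  $\E[U^r]$.

  In the remaining terms both inequalities are equalities, so no index
  lies in three sets and every $c_a$ equals $d$.  The numbers
  $e_{ab}=|\bi^a\cap\bi^b|$ are then the edge multiplicities of a
  loopless $d$-regular multigraph $G$ on $\{1,\dots,r\}$.  To specify a
  term with graph $G$ is to choose disjoint blocks of indices, one of
  size $k-d$ for each vertex and one of size $e_{ab}$ for each pair
  $a<b$.  The number of choices is asymptotic to
  $n^\nu/\{(k-d)!^r\prod_{a<b}e_{ab}!\}$, and by symmetry all of them
  give the same expectation $\theta(G)$.  Hence
  \begin{equation}\label{eq:graphs}
    n^{rd/2}\,\E[U^r]\longrightarrow\sum_G w(G),\qquad
    w(G)=\Big(\frac{k!}{(k-d)!}\Big)^{r}\frac{\theta(G)}{\prod_{a<b}e_{ab}!}.
  \end{equation}
  Up to a factor tending to one, $\E[W^{r/2}]$ is the part of
  \eqref{eq:expand} in which
  $\bi^1\cap\bi^2=\bi^3\cap\bi^4=\dots=\emptyset$.  So
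  $n^{rd/2}\,\E[W^{r/2}]$ tends to the sum of $w(G)$ over the graphs
  with $e_{12}=e_{34}=\dots=0$.

  Taking $r=8$ gives the two order bounds.  For $r=2$ the only graph is
  a $d$-fold edge, whose weight is $A$.  For $r=4$ there are three
  graphs made of two disjoint $d$-fold edges, each of weight $A^2$ by
  independence.  If $d=1$ there are no others, and if $d=2$ the others
  are the three $4$-cycles, each of weight $B$.  The total is
  $3A^2+3B$.  The restriction $e_{12}=e_{34}=0$ retains two graphs of
  the first kind and one of the cycles, which leaves $2A^2+B$.
\end{proof}

\section{Proofs for Section~\ref{sec:null}}\label{app:null}

\begin{proof}[Proof of Lemma~\ref{lem:clt}]
  We use the classical telescoping of characteristic functions.  With
  $N=\binom{m}{2}$, write $M=D_2+\dots+D_m$, where
  \[
    D_q=N^{-1/2}\sum_{p=1}^{q-1}g(\pi_q\pi_p^{-1}),
  \]
  and let $v_q=(q-1)/N$.  Note that $\sum_q v_q=1$ and $v_q\le2/m$.

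  Given $\pi_q$, the permutations $\pi_q\pi_p^{-1}$ with $p<q$ are
  independent and uniform.  Hence $\E[D_q^2]=v_q$ and, as $\kappa\ge1$,
  \[
    \E[D_q^4]=N^{-2}\{(q-1)\kappa+3(q-1)(q-2)\}\le3\kappa v_q^2 .
  \]
  The Cauchy--Schwarz inequality now gives
  \begin{equation}\label{eq:third}
    \E|D_q|^3\le\sqrt{3\kappa v_q^3}\le v_q\sqrt{6\kappa/m}.
  \end{equation}

  Next let $\E_q$ denote expectation given $\pi_1,\dots,\pi_{q-1}$.
  Then $\E_q[D_q]=0$ and
  \[
    \E_q[D_q^2]=v_q+\Delta_q,\qquad
    \Delta_q=\frac{2}{N}\sum_{1\le p<p'<q}C(\pi_p,\pi_{p'}).
  \]
  Two distinct summands of $\Delta_q$ are orthogonal.  Indeed, some
  $\pi_p$ occurs in only one of them, and averaging over it gives zero
  by \eqref{eq:ker} and the symmetry of $C$.  By Lemma~\ref{lem:key},
  \begin{equation}\label{eq:Delta}
    \E[\Delta_q^2]\le\frac{4}{N^2}\binom{q-1}{2}\frac{1}{\ell-1}
    \le\frac{2v_q^2}{\ell-1}.
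  \end{equation}

  Let $\varphi_q=\E[e^{\iu t(D_2+\dots+D_q)}]$ and $\varphi_1=1$, and
  let $\varepsilon$ be the right side of \eqref{eq:bound}.  We have
  $|e^{\iu x}-1-\iu x+x^2/2|\le|x|^3/6$ for real $x$, and
  $|e^{-y}-1+y|\le y^2/2$ for $y\ge0$.  Together with \eqref{eq:third}
  and \eqref{eq:Delta}, these yield
  \begin{align*}
    \big|\varphi_q-e^{-t^2v_q/2}\varphi_{q-1}\big|
    &\le\E\,\big|\E_q[e^{\iu tD_q}]-e^{-t^2v_q/2}\big|\\
    &\le\frac{t^2}{2}\,\E|\Delta_q|+\frac{|t|^3}{6}\,\E|D_q|^3
      +\frac{t^4v_q^2}{8}
    \;\le\; v_q\,\varepsilon .
  \end{align*}
  The factors $e^{-t^2v_q/2}$ are at most one and their product is
  $e^{-t^2/2}$.  Iterating over $q$ therefore gives
  $|\varphi_m-e^{-t^2/2}|\le\varepsilon\sum_qv_q=\varepsilon$.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.  The rest of this
appendix concerns only the extension to $d\ge3$.

\begin{proof}[Proof of Corollary~\ref{cor:alld}]
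  The variable $M$ in Lemma~\ref{lem:clt} has variance $\sum_qv_q=1$,
  and the derivation of \eqref{eq:graphs} and of its analogue for $W$
  is valid for every $d$.  In particular,
  $n^d\,\E[U^2]\to A:=\binom{k}{d}^2d!\,\zeta_d>0$.  The proof of
  Theorem~\ref{thm:main} thus applies once we know that
  $n^{2d}\,\E[W^2]$ and $n^{2d}\Var(U^2)$ stay bounded away from zero.

  A loopless regular multigraph on four vertices has $e_{12}=e_{34}$,
  $e_{13}=e_{24}$ and $e_{14}=e_{23}$.  If $e_{12}=0$, then
  $h_{\bi^1}h_{\bi^3}$ and $h_{\bi^4}h_{\bi^2}$ are conditionally
  i.i.d.\ given the observations they share, so $w(G)\ge0$.  Hence
  $n^{2d}\,\E[W^2]$ has a limit $L\ge2A^2$.  The expansion of
  $\E[WU^2]$ imposes only the restriction $e_{12}=0$, which selects the
  same graphs, so $n^{2d}\,\E[WU^2]\to L$ as well.  Since $\E[W]=0$,
  the Cauchy--Schwarz inequality gives
  \[
    n^{2d}\Var(U^2)\ge n^{2d}\,\frac{\E[WU^2]^2}{\E[W^2]}
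    \longrightarrow L>0. \qedhere
  \]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bergsma and Dassios(2014)]{BD2014}
Bergsma, W. and Dassios, A. (2014).
A consistent test of independence based on a sign covariance related to
Kendall's tau.
\emph{Bernoulli} 20, 1006--1028.

\bibitem[Drton et~al.(2020)]{DHS2020}
Drton, M., Han, F. and Shi, H. (2020).
High-dimensional consistent independence testing with maxima of rank
correlations.
\emph{Ann. Statist.} 48, 3206--3227.

\bibitem[Even-Zohar(2020)]{EZ2020}
Even-Zohar, C. (2020).
Patterns in random permutations.
\emph{Combinatorica} 40, 775--804. arXiv:1811.07883.

\bibitem[Gowers(2008)]{Gowers2008}
Gowers, W.~T. (2008).
Quasirandom groups.
\emph{Combin. Probab. Comput.} 17, 363--387.

\bibitem[Hall(1984)]{Hall1984}
Hall, P. (1984).
Central limit theorem for integrated square error of multivariate
nonparametric density estimators.
\emph{J. Multivariate Anal.} 14, 1--16.

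\bibitem[Han et~al.(2017)]{HCL2017}
Han, F., Chen, S. and Liu, H. (2017).
Distribution-free tests of independence in high dimensions.
\emph{Biometrika} 104, 813--828.

\bibitem[Hoeffding(1948)]{Hoeffding1948}
Hoeffding, W. (1948).
A non-parametric test of independence.
\emph{Ann. Math. Statist.} 19, 546--557.

\bibitem[Leung and Drton(2018)]{LD2018}
Leung, D. and Drton, M. (2018).
Testing independence in high dimensions with sums of rank correlations.
\emph{Ann. Statist.} 46, 280--307.
Statements are numbered here as in arXiv:1501.01732.

\bibitem[Mao(2018)]{Mao2018}
Mao, G. (2018).
Testing independence in high dimensions using Kendall's tau.
\emph{Comput. Statist. Data Anal.} 117, 128--137.

\bibitem[Sarnak and Xue(1991)]{SX1991}
Sarnak, P. and Xue, X. (1991).
Bounds for multiplicities of automorphic representations.
\emph{Duke Math. J.} 64, 207--227.

\bibitem[Schott(2005)]{Schott2005}
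Schott, J.~R. (2005).
Testing for complete independence in high dimensions.
\emph{Biometrika} 92, 951--956.

\bibitem[Serfling(1980)]{Serfling1980}
Serfling, R.~J. (1980).
\emph{Approximation Theorems of Mathematical Statistics}.
Wiley, New York.

\bibitem[Zhang et~al.(2025)]{ZWS2025}
Zhang, Y., Wang, R. and Shao, X. (2025).
Adaptive testing for high-dimensional data.
\emph{J. Amer. Statist. Assoc.}

\bibitem[Zhao et~al.(2026)]{ZWF2026}
Zhao, P., Wang, H. and Feng, L. (2026).
Rank-based tests for mutual independence of high-dimensional random
vectors via $L_q$ norm.
arXiv:2605.25380.

\bibitem[Zhou(2007)]{Zhou2007}
Zhou, W. (2007).
Asymptotic distribution of the largest off-diagonal entry of
correlation matrices.
\emph{Trans. Amer. Math. Soc.} 359, 5345--5363.

\end{thebibliography}

\end{document}
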